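# LOCAL COVERAGE SUFFICES: LOWER-TAIL POLICY LEARNING UNDER CORRECT, STAGEWISE INDEPENDENT PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for learning multi-stage treatment policies from offline data typically pay either exponentially in the horizon or for the complexity of a nuisance model. We show that an exact posterior avoids both costs when the stage mechanisms are drawn independently from the learner's priors and the behavior policy does not depend on them. The priors and state spaces are otherwise arbitrary, and the behavior policy may be unknown.

Consider outcomes in $[0,1]$, $H$ stages, $n$ trajectories and a finite policy class $\Pi$. Maximizing the level-$\alpha$ lower-tail conditional value-at-risk of posterior welfare gives regret $O(\sqrt{cL\min\{L,H\}/n})$, where $L=\log(12|\Pi|/(\alpha\delta))$. This holds with probability $1-\alpha-\delta$ over the prior and the data, against every policy whose stagewise second-moment coverage coefficients sum to at most $c$. No dimension, entropy, smoothness or nuisance convergence rate enters.

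For $c\ge 8H$ and large $n$, a two-policy example matches this rate up to a constant. Independence cannot be dropped: if neighboring mechanisms may be dependent, any rule can need order $2^H$ trajectories, even with a known prior and density ratios at most four.

## 1 INTRODUCTION

Causal policy learning uses logged data to choose a treatment rule with high welfare (Athey & Wager, 2021). Often the rule acts over several stages (Murphy, 2003), and the data cover some rules well and others not at all. For one stage, CUBO (Anonymous, 2026) combines the Bayesian bootstrap with a nuisance posterior and rewards the lower tail of the resulting welfare distribution. Its premise is that uncertainty about welfare differs from uncertainty about the nuisance functions. Its regret bound, however, controls welfare through nuisance errors, assumes uniform overlap, and weakens as the tail receives more weight. Two questions remain. Can the welfare posterior be accurate when the model cannot be learned? And what does its lower tail buy?

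Multi-stage guarantees are mainly of two kinds. Trajectory weighting needs no model of the dynamics, but its variance can grow exponentially with the horizon (Jiang & Li, 2016). Methods based on state distributions avoid that growth (Liu et al., 2018; Kallus & Uehara, 2020), and pessimistic methods need coverage only for the comparator (Xie et al., 2021; Zhan et al., 2022; Uehara & Sun, 2022). These methods must learn values, density ratios or transitions, and their guarantees charge for doing so.

Removing both costs meets three obstacles. First, the usual route to a Bayesian rate compares the posterior with a uniformly good estimator (Ritov et al., 2014). Under coverage alone, no estimator is uniformly good with polynomially many trajectories. Second, the density ratios and the value functions depend on the same unknown dynamics, so knowing the behavior policy reveals neither. Third, a policy that is covered under the true model need not be covered under a posterior draw.

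We handle these obstacles by moving from the true model to a posterior draw one stage at a time. Under independent priors, each intermediate model has the same joint law with the data as the truth. Two consecutive models share a density ratio and a continuation value, so a single weighted average of the data estimates the welfare of both. The learner never computes this average. Its existence forces the two welfare values to be close.

Our contributions, for correct and stagewise independent priors, are the following.

- The welfare posterior of a covered policy concentrates at rate $n^{-1/2}$, with polynomial horizon dependence and no model complexity term. Its mean has asymptotic risk at most the prior-averaged semiparametric bound, provided expected coverage is finite.
- Over a finite class, lower-tail maximization competes with every covered policy with high probability. Posterior-mean maximization need not do so.
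- The rate is sharp in sample size, horizon, coverage and confidence, in the range stated in Theorem 4. Dependence between neighboring stages restores exponential sample complexity.

Section 2 sets up the model and Section 3 the learning rule. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses limitations. The appendices contain related work, further results and all proofs.

## 2 SEQUENTIAL CAUSAL AND BAYESIAN FRAMEWORK

### 2.1 Sequential causal policy learning

A trajectory is $O=(X,A_1,Z_1,\dots,A_H,Z_H)$, with baseline covariates $X$, treatments $A_t$ and responses $Z_t$. Write $O_{<t}$ for the part preceding $A_t$. The *input* $U_t$ of stage $t$ is a known function of $(O_{<t},A_t)$. The outcome $Y\in[0,1]$ is a known function of $O$. A policy $\pi=(\pi_1,\dots,\pi_H)$ may be randomized and history dependent. All spaces are standard Borel, and all maps and kernels are jointly measurable.

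**Assumption 1 (Sequential identification).** *Under a policy $\pi$ and mechanisms $\theta=(\theta_1,\dots,\theta_H)$, the trajectory is generated in order by*
$$X\sim\nu,\qquad A_t\sim\pi_t(\cdot\mid O_{<t}),\qquad Z_t\sim p_{t,\theta_t}(\cdot\mid U_t).$$
*Given $\theta$, the data $\mathcal D_n$ are $n$ independent trajectories generated under a behavior policy $b$.*

Let $\mathbb E^\pi_\theta$ denote expectation over one trajectory. Define
$$V^\pi(x;\theta)=\mathbb E_\theta^\pi[Y\mid X=x],\qquad W(\pi;\theta)=\int V^\pi(x;\theta)\,\nu(dx).$$

Taking $H=1$ and $U_1=(X,A_1)$ gives one-stage policy learning. Taking $U_t=(S_t,A_t)$, with the next state $S_{t+1}$ contained in $Z_t$, gives a Markov decision process (MDP). Taking $U_t$ to be the parents of $Z_t$ gives a fully observed causal graph with known structure.

### 2.2 Posterior uncertainty via the Bayesian bootstrap

**Assumption 2 (Correct, stagewise independent priors).** *The mechanisms $\theta_t\sim\Lambda_t$ are independent, and the learner knows the priors $\Lambda_t$. The law $\nu$ and the policy $b$ are fixed and may be unknown. They do not depend on $\theta$.*

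The spaces carrying the $\Lambda_t$ may be infinite dimensional. Throughout, $\mathbb P$ and $\mathbb E$ integrate over the prior, the data and any posterior draws.

Let $q_t$ be the posterior of $\theta_t$ given the $n$ input–response pairs of stage $t$. It is defined by
$$\Lambda_t(d\vartheta)\prod_{i=1}^n p_{t,\vartheta}(dz_i\mid u_i)=\bar p_t(d\mathbf z\mid\mathbf u)\,q_t(d\vartheta\mid\mathbf u,\mathbf z),\tag{1}$$
where $\bar p_t$ is the marginal law of the responses. Jointly measurable versions of this kernel, and of the conditional laws and densities below, exist on standard Borel spaces (Kallenberg, 2017, Chapter 1).

Given the data, draw $\theta'\sim q_1\otimes\dots\otimes q_H$. Independently draw Bayesian-bootstrap weights $B\sim\mathrm{Dirichlet}(1,\dots,1)$ (Rubin, 1981). A posterior welfare draw is
$$W^*(\pi)=\sum_{i=1}^nB_i\,V^\pi(X_i;\theta').\tag{2}$$
This is a sequential version of CUBO's effect-based construction, with an exact posterior fitted on the full sample. It uses no propensity model and no cross-fitting.

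### 2.3 Local coverage

Let $d_t^\pi$ and $d_t^b$ be the laws of $U_t$ under $\pi$ and $b$. When $d_t^\pi\ll d_t^b$, let $w_t$ be the density of the first with respect to the second, and set
$$\Gamma_t(\pi;\theta)=\mathbb E^b_\theta[w_t(U_t)^2],\qquad \Gamma(\pi;\theta)=\sum_{t=1}^H\Gamma_t(\pi;\theta).\tag{3}$$
Otherwise set $\Gamma_t=\infty$. Both $w_t$ and $\Gamma_t$ depend on $\theta$ only through $\theta_{<t}$.

Coverage is *local*: it compares the laws of each input separately, rather than the laws of whole trajectories. In an MDP with state–action density ratios at most $C$, we have $\Gamma\le HC$. In a causal graph, only the parents of each variable must be covered.

Let $g_t(u,z)\in[0,1]$ be the mean outcome of the following experiment. Draw $(O_{<t},A_t)$ from its law under $\pi$ given $U_t=u$, set $Z_t=z$, and continue with $\pi$. Since $Z_t$ depends on the past only through $U_t$, whenever $\Gamma_t<\infty$ we have
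$$W(\pi;\theta)=\iint g_t(u,z)\,p_{t,\theta_t}(dz\mid u)\,d_t^\pi(du)=\mathbb E_\theta^b\big[w_t(U_t)\,g_t(U_t,Z_t)\big].\tag{4}$$
Neither $w_t$ nor $g_t$ depends on $\theta_t$.

## 3 METHOD

For $\alpha\in(0,1)$, the lower-tail conditional value-at-risk (CVaR) of posterior welfare is (Rockafellar & Uryasev, 2000)
$$C_{\alpha,n}(\pi)=\sup_{s\in\mathbb R}\Big\{s-\frac1\alpha\,\mathbb E\big[(s-W^*(\pi))_+\mid\mathcal D_n\big]\Big\}.\tag{5}$$
Write $\overline W_n(\pi)=\mathbb E[W^*(\pi)\mid\mathcal D_n]$. For a finite class $\Pi$ and $\lambda\in[0,1]$, we use the CUBO objective
$$\hat\pi\in\arg\max_{\pi\in\Pi}R_{\alpha,\lambda,n}(\pi),\qquad R_{\alpha,\lambda,n}=(1-\lambda)\overline W_n+\lambda C_{\alpha,n}.\tag{6}$$
Ties are broken in a fixed order. The rule does not know or estimate any coverage coefficient. Corollary 1 treats its implementation with finitely many posterior draws.

## 4 THEORY

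For $c\ge1$ and $\ell\ge1$, define
$$r_c(\ell)=\sqrt{\frac{c\,\ell\,\min\{\ell,H\}}{n}}.$$

**Theorem 1 (Posterior welfare concentration).** *Under Assumptions 1 and 2, for every policy $\pi$ and all $c,\ell\ge1$,*
$$\mathbb P\Big[\,|W^*(\pi)-W(\pi;\theta)|>37\,r_c(\ell)\ \text{ and }\ \Gamma(\pi;\theta)\le c\,\Big]\le10e^{-\ell}.\tag{7}$$

The constants are the same for all priors and state spaces. The posterior of the mechanisms need not have contracted. Coverage is required only at the true $\theta$, and may fail for $\theta'$.

Let $\Pi_c(\theta)=\{\pi\in\Pi:\Gamma(\pi;\theta)\le c\}$, and define the regret against covered policies by
$$\mathrm{Reg}_c(\hat\pi)=\max_{\pi\in\Pi_c(\theta)}W(\pi;\theta)-W(\hat\pi;\theta).$$
An empty maximum is taken to be zero.

**Theorem 2 (Regret under local coverage).** *Let Assumptions 1 and 2 hold, let $\Pi$ be finite, and fix $c\ge1$.*

1. *Let $\lambda=1$, $\delta\in(0,1)$ and $L=\log\{12|\Pi|/(\alpha\delta)\}$. With probability at least $1-\alpha-\delta$,*
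$$W(\hat\pi;\theta)\ge C_{\alpha,n}(\hat\pi)-2\sqrt{L/n}\qquad\text{and}\qquad \mathrm{Reg}_c(\hat\pi)\le76\,r_c(L).\tag{8}$$
2. *Let $\lambda\in[0,1]$ and $L=\log(12|\Pi|/\alpha)$. Then $\mathbb E[\mathrm{Reg}_c(\hat\pi)]\le75\,r_c(L)$.*

The only complexity in Theorem 2 is that of the policy class. For example, take states in $[0,1]^d$ and transition densities proportional to $\exp\{\tanh f_t(s,a,s')\}$. Let the $f_t$ be independent random functions, such as Gaussian processes of any roughness or neural networks of any size. These densities lie in $[e^{-2},e^2]$. If every action has behavior probability at least $\kappa$, then $\Gamma\le e^4H/\kappa$ for every policy. The regret is therefore $O(H\sqrt{L/(\kappa n)})$ in every dimension, however slowly the $f_t$ can be estimated.

Part 1 shows what the lower tail buys. Suppose one action is always logged and has known welfare $0.4$. A second is never logged and has welfare $0$ or $1$ with equal prior probability. The posterior mean selects the second action, and loses $0.4$ with probability $1/2$ at every sample size. Maximizing CVaR at any level $\alpha\le1/2$ selects the first.

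The next result gives a limiting constant. Put $\mu_t(u)=\int g_t(u,z)\,p_{t,\theta_t}(dz\mid u)$ and
$$\sigma^2(\pi;\theta)=\mathrm{Var}_{X\sim\nu}\,V^\pi(X;\theta)+\sum_{t=1}^H\sigma_t^2,\qquad \sigma_t^2=\mathbb E_\theta^b\big[w_t^2\,(g_t-\mu_t)^2\big].$$
For an MDP with additive rewards, this is the semiparametric efficiency bound of Kallus & Uehara (2020).

**Theorem 3 (Prior-averaged efficiency).** *Under Assumptions 1 and 2, let $\pi$ satisfy $\mathbb E\,\Gamma(\pi;\theta)<\infty$. Then for every $n$,*
$$n\,\mathbb E\{\overline W_n(\pi)-W(\pi;\theta)\}^2\le\tfrac14+\mathbb E\,\Gamma(\pi;\theta).$$
*With the model and priors held fixed,*
$$\limsup_{n\to\infty}\ n\,\mathbb E\{\overline W_n(\pi)-W(\pi;\theta)\}^2\le\mathbb E\,\sigma^2(\pi;\theta).$$

Double reinforcement learning attains this bound when the products of its nuisance errors are $o(n^{-1/2})$. Theorem 3 has no rate condition, but it holds on average over the prior. Appendix C proves Theorems 1–3.

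## 5 HARD INSTANCES

In both results below, the learner may be randomized and may know $\nu$, $b$ and the prior.

### 5.1 Sharpness of the rate

**Theorem 4 (Matching lower bound).** *Let $H\ge1$, $\ell\ge1$, $c\ge8H$ and $n\ge c\ell H$. There is a two-state MDP, with a history-dependent behavior policy, that satisfies Assumptions 1 and 2 and has the following properties.*

1. *There is a class $\Pi=\{\pi_0,\pi_1\}$ with $\Pi_c(\theta)=\Pi$ for all $\theta$.*
2. *Every rule selecting from $\Pi$ has regret at least $r_c(\ell)/43$ with probability at least $e^{-5\ell}$.*
3. *Every estimator of $W(\pi_1;\theta)$ has error at least $r_c(\ell)/43$ with probability at least $e^{-5\ell}$.*

Take $\alpha=\delta=e^{-5\ell}/4$ in Theorem 2. Then $L$ is of order $\ell$, and the two bounds agree up to a universal constant. In particular, the factor $\min\{L,H\}$ is necessary. The example varies $L$ through the confidence level. We do not claim that the dependence on $\log|\Pi|$ is sharp at fixed confidence.

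### 5.2 Dependence between neighboring stages

**Theorem 5 (Exponential lower bound).** *Let $H\ge2$ and $n\le2^{H-2}$. There is a finite MDP satisfying Assumption 1, with two actions and a uniformly random behavior policy, together with a prior and a class $\Pi=\{\pi_0,\pi_1\}$, such that:*

1. *$\theta_{<t}$ is independent of $\theta_{>t}$ for every $t$;*
2. *$w_t\le4$ for both policies, all stages and all $\theta$;*
3. *every rule selecting from $\Pi$ has regret $1/2$ with probability at least $1/3$.*

With the same density ratios and independent stages, Theorem 2 needs only $O(H)$ trajectories for fixed accuracy and confidence. Theorem 5 also implies that each rule fails on some fixed, well-covered MDP. Hence Theorem 2 cannot be obtained by averaging a uniform frequentist guarantee that assumes only coverage.

## 6 DISCUSSION

Under correct and stagewise independent priors, the complexity of the individual mechanisms does not enter the regret bound. Local coverage controls the welfare posterior, and its lower tail turns this control into a high-probability guarantee.

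The assumptions are substantive. Probabilities average over the prior, the posterior is exact, and we do not address computational cost. An unknown kernel shared by all stages violates Assumption 2, as does a behavior policy tailored to the mechanisms. Corollary 2 covers such cases at a cost given by their relative entropy from the assumed law, which can be large. We leave open whether the finite-sample horizon dependence improves when density ratios are uniformly bounded.

## REFERENCES

Anonymous. CUBO: Uncertainty-aware causal policy learning via Bayesian bootstrap. Manuscript under review for ICLR 2027, 2026.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 89(1), 2021.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5), 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

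V. Chernozhukov, S. Lee, A. M. Rosen, and L. Sun. Policy learning with confidence. arXiv:2502.10653, 2025.

E. Delage and S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 58(1), 2010.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21, 2020.

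A. R. Linero. In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137, 2021.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

E. A. Lobo, M. Ghavamzadeh, and M. Petrik. Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495, 2020.

C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, and J. Peters. Model-based uncertainty in value functions. *AISTATS*, 2023.

O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22, 2017.

S. A. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 65(2), 2003.

B. O'Donoghue, I. Osband, R. Munos, and V. Mnih. The uncertainty Bellman equation and exploration. *ICML*, 2018.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

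Y. Ritov, P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn. The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science*, 29(4), 2014.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3), 2000.

D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9(1), 1981.

D. J. Spiegelhalter and S. L. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 20(5), 1990.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

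H. Ye. Nonparametric Bayesian policy learning. arXiv:2605.17068, 2026.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

## A RELATED WORK

**Uncertainty-aware policy learning.** We take the objective (6) and the pairing of bootstrap and nuisance draws from CUBO. Posterior quantile and mean–CVaR objectives for MDPs appear earlier in Delage & Mannor (2010) and Lobo et al. (2020). Ye (2026) proves Bayesian-bootstrap regret bounds for one stage with known propensities. Chernozhukov et al. (2025) obtain comparator-dependent regret from approximately Gaussian welfare estimates. Our contribution is the guarantee, rather than the objective.

**Offline learning with function approximation.** Bounds under partial coverage involve a class of values (Xie et al., 2021), values and density ratios (Zhan et al., 2022), or models (Uehara & Sun, 2022). The Bayesian analysis in the last paper also depends on model complexity. Gu et al. (2026) reduce the stochastic nuisance error in one-stage problems to second order, but do not remove it. Foster et al. (2022) and Jia et al. (2024) show that coverage can be insufficient even with a realizable value class. Theorem 5 uses their device of hiding a small latent system in a large state space. Its role here is to show how little dependence that device requires.

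**Posteriors under a correct prior.** Several ingredients of our proof are established:

- Spiegelhalter & Lauritzen (1990) use the preservation of parameter independence under complete data.
- Osband et al. (2013) use the exchangeability of the truth and a posterior draw.
- O'Donoghue et al. (2018) and Luis et al. (2023) propagate posterior variance through Bellman recursions, under independence across states.
- Ritov et al. (2014) show that the existence of a uniformly root-$n$ estimator forces root-$n$ posterior concentration on a set of prior probability one.

Lemma 2 is a finite-sample form of the last idea, which already explains the rate when $H=1$. The new step is to apply it to intermediate models, with a different infeasible estimator at each stage, and to combine the errors through two martingales. Robins & Ritov (1997) and Linero (2021) explain why independent priors carry real information in high dimensions. Our results agree with those warnings, since they are not uniform over mechanisms.

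## B ADDITIONAL THEORETICAL RESULTS

**Corollary 1 (Finitely many draws).** *In Theorem 2(1), let $\alpha<1/2$. Replace $C_{\alpha,n}$ by the empirical CVaR of $J\ge4\alpha^{-1}\log(|\Pi|/\delta)$ independent draws of $(B,\theta')$, shared by all policies. Then (8) holds with probability at least $1-2\alpha-2\delta$.*

Next let $(\nu,b,\theta)$ have an arbitrary joint law $\Lambda^\dagger$, with $(\nu,b)$ measurably parameterized. The learner still uses $\Lambda_1,\dots,\Lambda_H$. Put
$$\Lambda^0=\Lambda^\dagger_{\nu,b}\otimes\Lambda_1\otimes\dots\otimes\Lambda_H.$$

**Corollary 2 (Dependent or misspecified priors).** *Let Assumption 1 hold, let $\Pi$ be finite, and let $\lambda=1$, $c\ge1$ and $\beta\in(0,1)$.*

1. *If $\mathrm{KL}(\Lambda^\dagger\|\Lambda^0)\le D$, choose $\alpha=\frac12e^{-(D+1)/\beta}$. Then (8) holds with probability at least $1-\beta$, with $L=\log(48|\Pi|)+2(D+1)/\beta$.*
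2. *If $d\Lambda^\dagger/d\Lambda^0\le e^D$, choose $\alpha=\frac12\beta e^{-D}$. Then (8) holds with probability at least $1-\beta$, with $L=\log(48|\Pi|/\beta^2)+2D$.*

Suppose the $\Lambda_t$ are the true marginals. The relative entropy is then
$$I(\theta;\nu,b)+\sum_t I(\theta_t;\theta_{<t}),$$
where $I$ denotes mutual information. Only shared information is charged. For a fixed truth in a finite product class $\Theta_1\times\dots\times\Theta_H$, part 2 with uniform priors gives a frequentist bound with $D=\sum_t\log|\Theta_t|$.

## C PROOFS

Write $\theta_{-t}$ for $\theta$ without its $t$th coordinate. In C.1, C.2 and C.4, fix $\pi$ and abbreviate $F(\theta)=W(\pi;\theta)$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013). If $T$ is the average of $n$ iid variables in $[0,\tau]$ with variance at most $v$, then for every $\ell>0$,
$$\mathbb P\Big[|T-\mathbb ET|>\sqrt{2v\ell/n}+\tau\ell/(3n)\Big]\le2e^{-\ell}.\tag{9}$$

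### C.1 Posterior and bootstrap bounds

**Lemma 1 (Swapping).** *Given $\mathcal D_n$, the $2H$ variables $\theta_t,\theta'_t$ are independent, and $\theta_t,\theta'_t\sim q_t$. Hence exchanging $\theta_t$ with $\theta'_t$, for any fixed set of stages, preserves the law of $(\mathcal D_n,\theta,\theta')$.*

*Proof.* Generate all $n$ trajectories stage by stage. By Assumption 2, we may draw $\theta_t$ just before the stage-$t$ responses. By (1), we may instead draw those responses from $\bar p_t$ and then draw $\theta_t$ from $q_t$. No later step uses $\theta_t$, so all these draws can be postponed until the data are complete. Thus $\theta\mid\mathcal D_n\sim\bigotimes_tq_t$. By construction, $\theta'$ is a conditionally independent copy. □

For a parameter vector $\vartheta$, define
$$e_t(\vartheta)=F(\vartheta)-\int F(\vartheta_{<t},\xi,\vartheta_{>t})\,q_t(d\xi).$$
This function also depends on the data through $q_t$.

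**Lemma 2 (One-stage fluctuation).** *On the event $\{\Gamma_t<\infty\}$,*
$$\mathbb E\Big[\exp\Big\{\frac{n\,e_t(\theta)^2}{80\,\Gamma_t}\Big\}\,\Big|\,\theta_{-t}\Big]\le2.$$

*Proof.* Put $G_i=w_t(U_{t,i})\,g_t(U_{t,i},Z_{t,i})$. Given $\theta$, these variables are iid and nonnegative. By (4), their mean is $F(\theta)$ and their second moment is at most $\Gamma_t$.

Fix $\ell>0$, and set
$$\tau=\sqrt{n\Gamma_t/\ell},\qquad T=\frac1n\sum_i\min\{G_i,\tau\}.$$
Since $(x-\tau)_+\le x^2/(4\tau)$, the bias of $T$ is at most $\Gamma_t/(4\tau)$ in absolute value. As $\sqrt2+\frac13+\frac14<2$, inequality (9) gives
$$\mathbb P\Big[|T-F(\theta)|>2\sqrt{\Gamma_t\ell/n}\ \Big|\ \theta_{-t}\Big]\le2e^{-\ell}.\tag{10}$$

Both $T$ and $\Gamma_t$ are functions of $(\mathcal D_n,\theta_{-t})$. By Lemma 1, (10) therefore also holds with $F(\theta)$ replaced by $F(\theta_{<t},\theta'_t,\theta_{>t})$. Let $\Delta=F(\theta)-F(\theta_{<t},\theta'_t,\theta_{>t})$. The triangle inequality yields
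$$\mathbb P\big[n\Delta^2/(16\Gamma_t)>\ell\mid\theta_{-t}\big]\le4e^{-\ell}.$$
The variable $\Delta$ does not depend on $\ell$, so we may integrate:
$$\mathbb E\big[e^{n\Delta^2/(80\Gamma_t)}\mid\theta_{-t}\big]\le1+\int_0^\infty\tfrac15e^{\ell/5}\cdot4e^{-\ell}\,d\ell=2.$$
Finally, $e_t(\theta)=\mathbb E[\Delta\mid\mathcal D_n,\theta]$. Jensen's inequality completes the proof. □

**Lemma 3 (Baseline fluctuation).** *For every $\ell>0$,*
$$\mathbb P\big[|W^*(\pi)-F(\theta')|>\sqrt{\ell/n}\big]\le2e^{-\ell}.$$

*Proof.* Let $V_i=V^\pi(X_i;\theta')$, with average $\bar V$. By Lemma 1, given $\theta'$ the $X_i$ are iid from $\nu$. Hoeffding's lemma gives $\mathbb E e^{\eta(\bar V-F(\theta'))}\le e^{\eta^2/(8n)}$ for all real $\eta$. Next,
$$W^*(\pi)-\bar V=\int_0^1\sum_i(B_i-1/n)\mathbf 1\{V_i>s\}\,ds.$$
Given $(\mathcal D_n,\theta')$, each integrand is either zero or a centered $\mathrm{Beta}(k,n-k)$ variable. Its moment generating function is at most $e^{\eta^2/(8(n+1))}$ (Marchal & Arbel, 2017). By Jensen's inequality, the integral obeys the same bound. Hence $\mathbb Ee^{\eta(W^*(\pi)-F(\theta'))}\le e^{\eta^2/(4n)}$, and a Chernoff bound proves the claim. □

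### C.2 Concentration of posterior welfare

*Proof of Theorem 1.* **Two martingales.** Define the intermediate models
$$\theta^{[t]}=(\theta_1,\dots,\theta_t,\theta'_{t+1},\dots,\theta'_H),\qquad 0\le t\le H.$$
Thus $\theta^{[0]}=\theta'$ and $\theta^{[H]}=\theta$. Write $\Gamma_t=\Gamma_t(\pi;\theta)$ and
$$\chi_t=\mathbf 1\{\Gamma_1+\dots+\Gamma_t\le c\},\qquad a_t=\chi_t\,e_t(\theta^{[t]}),\qquad a'_t=\chi_t\,e_t(\theta^{[t-1]}).$$
The indicator $\chi_t$ is a function of $\theta_{<t}$.

The models $\theta^{[t]}$ and $\theta^{[t-1]}$ differ only in coordinate $t$, so the integrals in their values of $e_t$ coincide. On $\{\Gamma(\pi;\theta)\le c\}$, telescoping therefore gives
$$F(\theta)-F(\theta')=\sum_ta_t-\sum_ta'_t.\tag{11}$$

By Lemma 1, the $a_t$ are martingale differences in increasing $t$, for the filtration $\sigma(\mathcal D_n,\theta',\theta_{\le t})$. Likewise, the $a'_t$ are martingale differences in decreasing $t$, for the filtration $\sigma(\mathcal D_n,\theta,\theta'_{\ge t})$.

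**Quadratic variation.** The following argument applies to either sequence, and we write it for $a_t$. Let $\mathcal G_t$ be the $\sigma$-field immediately preceding this increment. For both sequences, $\theta_{<t}$ is $\mathcal G_t$-measurable. Put
$$x_t=\frac{n\,a_t^2}{80\,\Gamma_t},\qquad y_t=\mathbb E[x_t\mid\mathcal G_t],\qquad \omega_t=\frac{\chi_t\Gamma_t}{c},$$
with all three set to zero when $\chi_t=0$. Then $\sum_t\omega_t\le1$, and $\omega_t$ is a function of $\theta_{<t}$.

Each of $\theta^{[t]}$ and $\theta^{[t-1]}$ begins with $\theta_{<t}$ and has the same joint law with the data as $\theta$. Lemma 2 and Jensen's inequality thus give
$$\mathbb E[e^{x_t}\mid\theta_{<t}]\le2,\qquad\mathbb E[e^{y_t}\mid\theta_{<t}]\le2.$$
Set
$$Q=\sum_t\big(a_t^2+\mathbb E[a_t^2\mid\mathcal G_t]\big)=\frac{160c}{n}\sum_t\omega_t\,\frac{x_t+y_t}2.$$
By convexity of the exponential,
$$\mathbb E\,e^{nQ/(160c)}\le\mathbb E\Big[1-\sum_t\omega_t+\sum_t\omega_t\,\frac{e^{x_t}+e^{y_t}}2\Big]\le1+\mathbb E\sum_t\omega_t\le2.$$
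With $v=160c\ell/n$, Markov's inequality gives
$$\mathbb P[Q>v]\le2e^{-\ell}.\tag{12}$$

**Summing the increments.** Let $M=\sum_ta_t$. We use the self-normalization argument of Bercu & Touati (2008). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for every real $x$. Hence, for real $\eta$,
$$\mathbb E\big[e^{\eta a_t-\eta^2a_t^2/2}\mid\mathcal G_t\big]\le\exp\big\{\eta^2\,\mathbb E[a_t^2\mid\mathcal G_t]/2\big\}.$$
Iterating gives $\mathbb Ee^{\eta M-\eta^2Q/2}\le1$. The choices $\eta=\pm\sqrt{2\ell/v}$ yield
$$\mathbb P\big[|M|>\sqrt{2v\ell},\ Q\le v\big]\le2e^{-\ell}.$$
On $\{Q\le v\}$, Cauchy–Schwarz also gives $|M|\le\sqrt{Hv}$. Since $\sqrt{2v\min\{\ell,H\}}<18\,r_c(\ell)$, these bounds and (12) imply
$$\mathbb P\big[|M|>18\,r_c(\ell)\big]\le4e^{-\ell}.$$

Apply this to both sums in (11), and add Lemma 3, using $\sqrt{\ell/n}\le r_c(\ell)$. This proves (7). □

### C.3 Regret of the learned policy

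*Proof of Theorem 2.* Put $\rho=37r_c(L)$ and $\epsilon=\sqrt{L/n}\le r_c(L)$. For each $\pi\in\Pi$, define
$$\zeta_\pi=\mathbf 1\{\pi\in\Pi_c(\theta)\}\;\mathbb E\big[(|W^*(\pi)-W(\pi;\theta)|-\rho)_+\mid\mathcal D_n,\theta\big],$$
$$\zeta'_\pi=\mathbb E\big[(|W^*(\pi)-W(\pi;\theta')|-\epsilon)_+\mid\mathcal D_n\big].$$
For $\ell\ge L\ge1$, we have $37r_c(\ell)\le\rho\ell/L$ and $\sqrt{\ell/n}\le\epsilon\ell/L$. Integrating the tails in Theorem 1 and Lemma 3 gives
$$\mathbb E\zeta_\pi\le\frac\rho L\int_L^\infty10e^{-\ell}\,d\ell\le10\rho e^{-L},\qquad\mathbb E\zeta'_\pi\le2\epsilon e^{-L}.\tag{13}$$

Given the data, $W^*(\pi)$ is independent of $\theta$. Taking $s=W(\pi;\theta)-\rho$ in (5) shows that
$$C_{\alpha,n}(\pi)\ge W(\pi;\theta)-\rho-\zeta_\pi/\alpha\qquad\text{for }\pi\in\Pi_c(\theta).\tag{14}$$
Let $\widetilde C(\pi)$ be the level-$\alpha$ CVaR of $W(\pi;\theta')$ given the data. For all real $s$,
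$$(s-\epsilon-W(\pi;\theta'))_+\le(s-W^*(\pi))_++(W^*(\pi)-W(\pi;\theta')-\epsilon)_+.$$
Substituting this into the definition of CVaR gives
$$\widetilde C(\pi)\ge C_{\alpha,n}(\pi)-\epsilon-\zeta'_\pi/\alpha\qquad\text{for }\pi\in\Pi.\tag{15}$$

*Part 1.* By (13), Markov's inequality and a union bound, we have $\zeta_\pi\le\alpha\rho$ and $\zeta'_\pi\le\alpha\epsilon$ for all $\pi$, except with probability at most $12|\Pi|e^{-L}/\alpha=\delta$.

Given the data, $\hat\pi$ is fixed and $W(\hat\pi;\theta)$ has the law of $W(\hat\pi;\theta')$. Lower-tail CVaR is at most the lower $\alpha$-quantile. Hence $W(\hat\pi;\theta)\ge\widetilde C(\hat\pi)$, except with probability at most $\alpha$.

Outside these two exceptional events, (15) gives the first inequality in (8). For $\pi\in\Pi_c(\theta)$, optimality of $\hat\pi$ and (14) then give
$$W(\hat\pi;\theta)\ge C_{\alpha,n}(\pi)-2\epsilon\ge W(\pi;\theta)-2\rho-2\epsilon.$$
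This proves the second inequality, which is trivial if $\Pi_c(\theta)$ is empty.

*Part 2.* We have $0\le C_{\alpha,n}\le R_{\alpha,\lambda,n}\le\overline W_n$. By optimality of $\hat\pi$ and (14),
$$\overline W_n(\hat\pi)\ge\max_{\pi\in\Pi_c(\theta)}W(\pi;\theta)-\rho-\frac1\alpha\sum_{\pi\in\Pi}\zeta_\pi.$$
By (13), $\alpha^{-1}\sum_\pi\mathbb E\zeta_\pi\le\rho$. Since $\hat\pi$ is a function of the data,
$$\mathbb E\,\overline W_n(\hat\pi)=\mathbb E\,\frac1n\sum_iV^{\hat\pi}(X_i;\theta)\le\mathbb E\,W(\hat\pi;\theta)+\sqrt{\frac{\log|\Pi|}{2n}}.$$
The last step is Hoeffding's maximal bound over $\Pi$, applied given $\theta$. The expected regret is thus at most $2\rho+r_c(L)=75r_c(L)$. □

*Proof of Corollary 1.* Replace the conditional expectations in $\zeta_\pi$, $\zeta'_\pi$ and both CVaRs by averages over the $J$ draws. Inequalities (13)–(15) are unchanged.

Let $x_\pi$ be the lower $2\alpha$-quantile of $W(\pi;\theta')$ given the data. Each draw falls at or below $x_\pi$ with probability at least $2\alpha$. By a Chernoff bound, at least $\alpha J$ draws do so for every $\pi$, except with probability $|\Pi|e^{-\alpha J/4}\le\delta$. On this event, the empirical $\widetilde C(\pi)$ is at most $x_\pi$ for every $\pi$.

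Given the data, $\hat\pi$ is independent of $\theta$. Therefore $\mathbb P[W(\hat\pi;\theta)<x_{\hat\pi}]\le2\alpha$. The proof of part 1 now applies. □

*Proof of Corollary 2.* Take $\delta=\alpha$, and let $E$ be the event that (8) fails. Let $\mathbb P^\dagger$ and $\mathbb P^0$ be the joint laws induced by $\Lambda^\dagger$ and $\Lambda^0$. Theorem 2, applied given $(\nu,b)$, gives $\mathbb P^0(E)\le2\alpha$.

Both laws generate the data through the same kernel, so they inherit the assumed relative entropy or density bound. In part 1, data processing gives
$$D\ge\mathbb P^\dagger(E)\log\frac1{2\alpha}-\log2,$$
and hence $\mathbb P^\dagger(E)\le\beta$. In part 2, $\mathbb P^\dagger(E)\le2\alpha e^D=\beta$. □

### C.4 Efficiency of the posterior mean

*Proof of Theorem 3.* Let $F_n=n^{-1}\sum_iV^\pi(X_i;\theta)$. Then
$$\overline W_n(\pi)-F(\theta)=\mathbb E[F_n-F(\theta)\mid\mathcal D_n]-\big\{F(\theta)-\mathbb E[F(\theta)\mid\mathcal D_n]\big\}.$$
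The two terms are orthogonal. By Jensen's inequality, the first has second moment at most $n^{-1}\mathbb E\,\mathrm{Var}_\nu V^\pi(X;\theta)\le1/(4n)$.

For the second term, Lemma 1 allows us to apply the Efron–Stein inequality given the data:
$$\mathbb E\,\mathrm{Var}\{F(\theta)\mid\mathcal D_n\}\le\sum_t\mathbb E\,\mathrm{Var}\{F(\theta)\mid\mathcal D_n,\theta_{-t}\}\le\sum_t\mathbb E\{T_t-F(\theta)\}^2.\tag{16}$$
Here $T_t$ may be any function of $(\mathcal D_n,\theta_{-t})$. Taking $T_t$ to be the sample average of $w_tg_t$, and using (4), proves the finite-sample bound.

For the limit, fix $t$ and choose increasing finite partitions $\mathcal A_k$ of the input space that generate its $\sigma$-field. On each cell of $\mathcal A_k$, let $\hat\mu$ be the average of $g_t(U_{t,i},Z_{t,i})$ over those of the first $n_0$ trajectories whose input lies in that cell. Set $\hat\mu=0$ on empty cells. Take
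$$T_t=\int\hat\mu(u)\,d_t^\pi(du)+\frac1{n-n_0}\sum_{i>n_0}w_t(U_{t,i})\big\{g_t(U_{t,i},Z_{t,i})-\hat\mu(U_{t,i})\big\}.$$
Given $\theta$ and the first $n_0$ trajectories, $T_t$ is unbiased for $F(\theta)$. Hence
$$(n-n_0)\,\mathbb E\{T_t-F(\theta)\}^2\le\mathbb E\,\sigma_t^2+\mathbb E\int w_t(u)^2\{\mu_t(u)-\hat\mu(u)\}^2\,d_t^b(du).$$

As $n_0\to\infty$, the strong law shows that $\hat\mu$ converges $d_t^b$-almost everywhere to the cell averages of $\mu_t$. As $k\to\infty$, those averages converge to $\mu_t$ by martingale convergence. The integrand is at most $w_t^2$, and $\mathbb E\,\Gamma_t<\infty$, so dominated convergence applies. Letting $n$, then $n_0$, then $k$ tend to infinity in (16) proves the limiting bound. □

### C.5 Lower bounds

*Proof of Theorem 4.* Let the states be $\pm1$, let $S_1$ be uniform, and put $Y=(1+S_{H+1})/2$. The $\theta_t$ are independent uniform signs. There are three actions:

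- *wait* keeps the current state;
- *reset* draws a uniform state;
- *treat* sets $S_{t+1}=\theta_t$.

Put $p=\ell/n\le1/8$ and $m=\frac14\sqrt{c\ell/(nH)}$, so that $mH\le1/4$. The policy $\pi_0$ always waits. The policy $\pi_1$ treats with probability $m$ at each stage and otherwise waits. With probability $1-p$, the behavior policy waits throughout. With probability $p$, it chooses between treat and reset by a fair coin at every stage.

For each state $s$, we have $d_t^b(s,\text{wait})\ge1/4$ and $d_t^b(s,\text{treat})\ge p/8$. Both policies therefore satisfy
$$\Gamma_t\le4+8m^2/p=4+c/(2H)\le c/H.$$
Moreover, $W(\pi_0;\theta)=1/2$ and
$$W(\pi_1;\theta)-\frac12=\frac m2\,G,\qquad G=\sum_t(1-m)^{H-t}\theta_t,$$
where every coefficient of $G$ lies in $[3/4,1]$.

Let $j=\lfloor\min\{\ell,H\}\rfloor$, and partition the stages into $j$ blocks, each of size at least $H/(2j)$. The contribution $G'$ of one block is symmetric and satisfies $\mathbb EG'^4\le3(\mathbb EG'^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
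$$G'\ge\tfrac12(\mathbb EG'^2)^{1/2}\ge\tfrac38\sqrt{H/(2j)}.$$
The blocks are independent. With probability at least $(3/32)^j\ge e^{-3\ell}$, we thus have $G\ge\frac3{16}\sqrt{H\min\{\ell,H\}}$, and so
$$W(\pi_1;\theta)-\tfrac12\ge\tfrac3{128}\,r_c(\ell)>r_c(\ell)/43.$$
By symmetry, a deviation of the same size below $1/2$ is equally likely.

With probability $(1-p)^n\ge e^{-2\ell}$, every logged trajectory waits throughout. This event is independent of $\theta$, and on it the data are also independent of $\theta$. Whichever policy or estimate is returned, one of the two deviations gives the stated regret or error. The total probability is at least $e^{-5\ell}$. □

*Proof of Theorem 5.* Each trajectory carries a hidden color in $\{\pm1\}$, initially $+1$. Action $1$ keeps the color, and action $0$ redraws it uniformly.

Put $N=6Hn^2$. Let $\xi_2,\dots,\xi_H$ be independent uniform bijections from $\{\pm1\}\times\{1,\dots,N\}$ to $\{1,\dots,2N\}$. Let $\varsigma$ be an independent uniform sign. The first state is fixed. For $2\le t\le H$, the state is $S_t=\xi_t(\text{color},K_t)$, where $K_t$ is a fresh uniform index. The terminal state $S_{H+1}$ is $\varsigma$ times the final color, and $Y=(1+S_{H+1})/2$.

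This is an MDP with mechanisms $\theta_1=\xi_2$, $\theta_t=(\xi_t,\xi_{t+1})$ for $1<t<H$, and $\theta_H=(\xi_H,\varsigma)$. Property 1 follows.

Let $\pi_a$ always take action $a$. Under the uniform behavior policy, the color at stage $t\ge2$ is $+1$ with probability $\frac12+2^{-t}$. It is $-1$ with probability $\frac12-2^{-t}\ge\frac14$. For both target policies, the state density ratio is therefore at most two, and the action ratio is at most two. This proves property 2.

The welfare values are $W(\pi_0;\theta)=1/2$ and $W(\pi_1;\theta)=(1+\varsigma)/2$. Let $E$ be the event that every logged trajectory contains an action $0$, and that the $n$ indices are distinct at each intermediate stage. Then
$$\mathbb P(E)\ge1-n2^{-H}-Hn^2/(2N)\ge2/3.$$
The event $E$ depends only on the actions and indices, so it is independent of $\varsigma$.

Given $E$, the states observed at each intermediate stage form a uniform tuple of distinct labels. These tuples are jointly independent of the colors, the actions and $\varsigma$. The final colors are iid uniform given the actions and $\varsigma$, and hence so are the terminal states. Given $E$, the data are thus independent of $\varsigma$. Every rule then selects the worse policy with conditional probability $1/2$, which proves property 3. □
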